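# ON THE IDENTIFIABILITY OF MULTI-OBSERVER HIDDEN MARKOV MODELS FROM SMALL COALITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several observers may identify a hidden Markov model that none of them can identify alone. Existing results obtain this gain from the joint law of all their observations. We ask how many observers must pool their data at once.

We answer this for stationary $N$-state models in which every pair of states is told apart by some observer. For $N\ge3$ and almost every transition matrix, the observers' separate laws determine the model, except when every informative observer merely detects one state. For any irreducible chain, pairs suffice once its holding times are perturbed generically. Over all non-singular chains with positive stationary distribution, we find the exact worst-case coalition size, which is $2\log_2N+O(1)$.

***Index Terms*—** Hidden Markov Models, Multiple Observers, Identifiability, Coalitions, Rigidity

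## 1. INTRODUCTION

An attack spread over many networks looks different to each Internet service provider (ISP). Stages of the attack that one ISP confuses may be easy for another to tell apart. Nguyen and Roughan [1] described this by a Hidden Markov Model (HMM) with several observers, and showed that pooled observations can identify a model that no single ISP can.

Pooling is demanding. Records must be aligned in time, and all parties must join one secure computation. A cheaper arrangement is for each ISP, or each small coalition, to fit its own observations and share only the fitted law. Each such law may be consistent with a continuum of models. When is only one model consistent with all of them?

Earlier work treats a single observation process, possibly a pooled one. The ambiguity caused by states with equal output distributions is studied in [2, 3], and tensor methods for identifiability are developed in [4] and, for multiple observers, in [5]. The closest result is that of Alexandrovich, Holzmann and Leister [6]: a stationary HMM is identifiable if its transition matrix is ergodic and non-singular and its states have distinct output distributions. To apply it, one coalition must tell all $N$ states apart, which can take $N-1$ observers.

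We show that no coalition needs to do so. Suppose that every pair of states is told apart by some observer.

- For $N\ge 3$ and almost every transition matrix, we determine exactly when coalitions of size one suffice. They fail only if every informative observer just distinguishes one state from the rest (Theorem 1).
- Pairs suffice under the hypotheses of [1, Theorem 1]. They also suffice for every irreducible chain after almost every perturbation of its holding times (Theorem 2).
- Over all non-singular chains with positive stationary distribution, the worst-case coalition size is exactly (Theorem 3)

$$\kappa(N)=\max\{\lfloor\log_2N\rfloor+1,\ \rho(N)\},\qquad \rho(N)=\max\{a+b:\ a,b\in\mathbb Z_{\ge0},\ 2^a+2^b\le N+1\}.$$

None of these results requires knowing in advance which states an observer confuses.

The proof of Theorem 1 adapts the tangent-space argument of Connelly [7] for generic global rigidity of frameworks. Theorem 3 uses two standard combinatorial facts [8, 9]. Logarithmic-order marginals are already known to determine static mixtures of subcubes [10].

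## 2. HIDDEN MARKOV MODELS

A *model* $\lambda=(\pi,A,B^{(1)},\dots,B^{(m)})$ has a Markov chain $(q_n)$ on $[N]=\{1,\dots,N\}$, with transition matrix $A$ and stationary initial distribution $\pi$. Given the chain, the observers independently draw symbols from a finite set $\mathcal V$. In state $i$, observer $j$ uses row $i$ of $B^{(j)}$. We call this row the *label* $c_j(i)$.

Let $B^{(j)}(v)$ be the diagonal matrix formed from column $v$ of $B^{(j)}$. Let $e$ be the all-ones column and $E_{ab}$ the matrix units. For a coalition $J\subseteq[m]$, a symbol $v\in\mathcal V^J$ and a possibly empty word $w=w_1\cdots w_n$ of such symbols, put

$$M_J(v)=A\prod_{j\in J}B^{(j)}(v_j),\qquad M_J(w)=M_J(w_1)\cdots M_J(w_n).$$

The law of the observations of $J$ is $\mathbb P^J(w)=\pi M_J(w)e$.

A *rival* $\tilde\lambda$ is any model with the same $N$, $m$ and $\mathcal V$. We say that $\lambda$ is *$r$-identifiable* if every rival with $\tilde{\mathbb P}^J=\mathbb P^J$ for all $|J|\le r$ equals $\lambda$ up to a permutation of states. Our hypotheses always concern $\lambda$ only.

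Observer $j$ *separates* two states if their labels $c_j$ differ. The model is *separating* if every two states are separated by some observer.

For positive $A$, this condition is necessary even with full pooling (cf. [1, 3]). If no observer separates $i$ from $k$, then $S=I+\epsilon(E_{ik}-E_{ii})$ fixes $e$ and commutes with every $B^{(j)}(v)$, but not with $A$. For small $\epsilon$, replacing $(\pi,A)$ by $(\pi S,S^{-1}AS)$ gives infinitely many models with the same pooled law.

A coalition $J$ is *regular* if the rows $\pi M_J(w)$ span $\mathbb R^N$ and so do the columns $M_J(w)e$. This is the rank condition used in [1]. The next lemma is classical (cf. [2, 11]).

**Lemma 1.** *If $J$ is regular and $\tilde{\mathbb P}^J=\mathbb P^J$, then there is a unique invertible $S$ such that*

$$Se=e,\quad \tilde\pi=\pi S,\quad \tilde A=S^{-1}AS,\quad \tilde B^{(j)}(v)=S^{-1}B^{(j)}(v)S\quad(j\in J,\ v\in\mathcal V).$$

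*Proof.* Form invertible matrices $G$ and $H$ from $N$ of the rows and $N$ of the columns. Form $\tilde G,\tilde H$ from the same words. Then

$$GH=\tilde G\tilde H,\quad GM_J(v)H=\tilde G\tilde M_J(v)\tilde H,\quad Ge=\tilde Ge,\quad \pi H=\tilde\pi\tilde H.$$

So $S=G^{-1}\tilde G=H\tilde H^{-1}$ satisfies the first two identities and $\tilde M_J(v)=S^{-1}M_J(v)S$. The columns of $H$ lie in the range of $A$, so $A$ is invertible. Summing over symbols now gives the other two identities. Any such $S$ satisfies $S\tilde H=H$, which proves uniqueness. □

**Lemma 2.** *Let $\lambda$ be separating. If $Se=e$ and every $S^{-1}B^{(j)}(v)S$ is diagonal, then $S$ is a permutation matrix.*

*Proof.* By interpolation, each $E_{ii}$ is a polynomial in the $B^{(j)}(v)$. Hence each $S^{-1}E_{ii}S$ is diagonal, and each row of $S$ has one non-zero entry. That entry is $1$ because $Se=e$. □

Write $c_J=(c_j)_{j\in J}$. Let $F_J$ be the space of vectors $f\in\mathbb R^N$ for which $f_i$ depends only on $c_J(i)$.

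**Lemma 3.** *Let $A$ be non-singular.*

1. *The span of the matrices $M_J(w)$ is an algebra containing $A$ and $\operatorname{diag}(f)$ for all $f\in F_J$.*
2. *If $\tilde A$ is also non-singular and $\tilde{\mathbb P}^J=\mathbb P^J$, then the label processes $(c_J(q_n))$ and $(\tilde c_J(\tilde q_n))$ have the same law.*

*Proof.* In part 2, the block matrices $M_J(w)\oplus\tilde M_J(w)$ span an algebra, and each element $X\oplus\tilde X$ satisfies $\pi Xe=\tilde\pi\tilde Xe$. The algebra contains $A\oplus\tilde A$, and its inverse by Cayley–Hamilton. It therefore contains $B^{(j)}(v)\oplus\tilde B^{(j)}(v)$ for $j\in J$.

By interpolation, it contains the diagonal projection onto those states, of both models, that have any given label. Products of these projections with $A\oplus\tilde A$ give the probabilities of all label sequences. This proves part 2, and the case $\tilde\lambda=\lambda$ proves part 1. □

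## 3. SINGLE OBSERVERS

The labels of observer $j$ partition the states into blocks. Let $C_j(k)$ be the block containing $k$. The observer is

- *blind* if there is one block;
- a *detector* if there are two blocks, one of them a singleton; and
- *rich* otherwise, that is, if every block omits at least two states.

By Lemma 1, a regular observer determines its part of the model up to a change of basis. We must show that all observers are forced to use the same change of basis.

Throughout Lemmas 4–7, fix a separating family of $m$ non-blind observers, of which observer 1 is rich. Let $D_j$ be a diagonal matrix, with diagonal entries in $[N]$, whose level sets are the blocks of observer $j$. We work over $\mathbb C$ and write $\mathcal D$ for the diagonal matrices. A matrix commuting with every $D_j$ lies in $\mathcal D$.

Call a space $\mathcal S$ of matrices, containing $I$, *rigid* if in every solution of

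$$[X-s_j,\,D_j]=0\quad(j\in[m]),\qquad X\in\mathbb C^{N\times N},\quad s_j\in\mathcal S,\tag{1}$$

all differences $s_j-s_l$ are scalar matrices. The solutions with scalar differences always form a space of dimension $\dim\mathcal S+m-1+N$. Rigidity thus says that (1) has the largest possible rank, so it is a Zariski open condition on a basis of $\mathcal S$.

Choose a row $y$ with non-zero entries and $ye=0$. Choose a column $x$ with distinct entries such that $\sum_ky_kx_{\sigma(k)}\ne0$ for every permutation $\sigma$. This excludes only finitely many hyperplanes. Scale $x$ so that $yx=1$.

**Lemma 4.** *The space $\mathcal S_0=\{\alpha I+ez+\gamma xy:\ \alpha,\gamma\in\mathbb C,\ z\text{ a row with }ze=0\}$ is rigid.*

*Proof.* Let $s_j=\alpha_jI+ez_j+\gamma_jxy$ solve (1). Then $(s_j)_{ik}=X_{ik}$ whenever $j$ separates $i$ from $k$. Let $\Gamma_{jl}$ be the graph of pairs of states separated by both $j$ and $l$. For each edge $ik$, in either orientation,

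$$z_{jk}-z_{lk}+(\gamma_j-\gamma_l)x_iy_k=0.\tag{2}$$

A state $k$ is isolated in $\Gamma_{jl}$ exactly when

$$C_j(k)\cup C_l(k)=[N].\tag{3}$$

*Step 1: $\gamma_l=\gamma_1$ for every $l$.* If some $k$ has two neighbours in $\Gamma_{1l}$, subtracting the two equations (2) gives the claim.

Otherwise all degrees are at most one. If some $k$ were isolated, then by (3) every state outside $C_l(k)$ would be adjacent to every state outside $C_1(k)$. There is at least one of the former and there are at least two of the latter, a contradiction. So $\Gamma_{1l}$ is a perfect matching $\sigma$. Summing (2) over $k$ with $i=\sigma(k)$ gives $(\gamma_1-\gamma_l)\sum_ky_kx_{\sigma(k)}=0$, and again $\gamma_l=\gamma_1$.

*Step 2: all $z_j$ are equal.* Put $\Delta_{jl}=\{k:z_{jk}\ne z_{lk}\}$. By Step 1 and (2), every $k\in\Delta_{jl}$ satisfies (3).

Neither $j$ nor $l$ separates two states $k,k'\in\Delta_{jl}$. Indeed, if $j$ did, (3) would give $C_l(k')=C_l(k)$. The non-empty complement of this block would then lie in both $C_j(k)$ and $C_j(k')$, which are disjoint. So a non-empty $\Delta_{jl}$ lies in a single cell $K_{jl}=C_j(k)\cap C_l(k)$.

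Suppose some $\Delta_{jl}$ is non-empty, and choose one with $|K_{jl}|$ least. Since $(z_j-z_l)e=0$, it contains two states $k,k'$. Let observer $h$ separate them. Both lie in $\Delta_{jh}\cup\Delta_{hl}$, and neither of these sets contains both. We may therefore assume $k\in\Delta_{jh}$ and $k'\in\Delta_{hl}$.

The block $C_h(k)$ is disjoint from $C_h(k')$, so by (3) it lies in $C_l(k')=C_l(k)$. Hence

$$K_{jh}=C_j(k)\cap C_h(k)\subseteq K_{jl}\setminus\{k'\},$$

contradicting minimality. □

For invertible $U$, put $H_j=U^{-1}D_jU$. The columns of $U$ will be the eigenvectors of $A$.

**Lemma 5.** *For $U$ in a non-empty Zariski open subset of $GL_N(\mathbb C)$, and all $a\ne b$,*

1. *$(H_j)_{ab}\ne0$ for every $j$; and*
2. *$U(\mathcal D+\mathbb CE_{ab})U^{-1}$ is rigid.*

*Proof.* These are finitely many open conditions on an irreducible variety, so it is enough to satisfy each separately. For the first, $D_j$ is not scalar, so some vectors $u$ and $D_ju$ are independent. Take them as columns $b$ and $a$ of $U$.

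For the second, permute columns so that $(a,b)=(1,2)$. Take a basis $x^1=e,\ x^2=x,\ x^3,\dots,x^N$ whose dual basis of rows has $y^2=y$. For $\epsilon\ne0$, let $U$ have columns $e,\ e+\epsilon x^2,\dots,e+\epsilon x^N$. For $i\ge2$, row $i$ of $U^{-1}$ is $y^i/\epsilon$. Thus

$$\epsilon\,UE_{ii}U^{-1}=(e+\epsilon x^i)y^i\quad(i\ge2),\qquad U(E_{22}-E_{12})U^{-1}=xy.$$

Together with $I$, these matrices are a basis of $U(\mathcal D+\mathbb CE_{12})U^{-1}$. As $\epsilon\to0$ they tend to a basis of $\mathcal S_0$. By Lemma 4 and openness, the space is rigid for small $\epsilon\neq0$. □

The next lemma turns this linear statement into a global one.

**Lemma 6.** *For almost every $U$ the following holds. If $t_1,\dots,t_m$ are invertible diagonal matrices and the matrices $t_jH_jt_j^{-1}$ commute, then the $t_j$ are proportional to one another.*

*Proof.* Commuting diagonalizable matrices have a common eigenbasis. So for some invertible $V$,

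$$t_jU^{-1}D_jUt_j^{-1}=V^{-1}D_j'V\quad(j\in[m]),\tag{4}$$

where $D_j'$ is $D_j$ with its diagonal reordered. There are finitely many choices of $(D_j')$. For each, the solutions $(U,V,t_1,\dots,t_m)$ form an algebraic set, and hence a finite union of complex manifolds. By Sard's theorem, almost every $U$ is a regular value of the projections from all these manifolds. Fix such a $U$ that also satisfies Lemma 5, and any solution of (4) above it.

Every variation $\dot U=UX$ then extends to a tangent vector, with $\dot V=VY$ and $\dot t_j=t_j\tau_j$ for some $Y$ and some $\tau_j\in\mathcal D$. Differentiating (4) gives

$$[H_j,\ X-\tau_j-t_j^{-1}Yt_j]=0.\tag{5}$$

Let $Z_j$ be the space of matrices commuting with $H_j$. Define linear maps from $\mathbb C^{N\times N}$ to $\bigoplus_j\mathbb C^{N\times N}/(\mathcal D+Z_j)$ by

$$\Phi(X)=(X)_j,\qquad\Psi(Y)=(t_j^{-1}Yt_j)_j.$$

By (5), $\operatorname{im}\Phi\subseteq\operatorname{im}\Psi$. We prove equality by comparing kernels.

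If $\Phi(X)=0$, then $X-s_j\in Z_j$ for some $s_j\in\mathcal D$. Conjugating by $U$ gives a solution of (1), so by Lemma 5 the $s_j$ differ by scalars. Then $X-s_1$ commutes with every $H_j$. Hence $\ker\Phi\subseteq\mathcal D+U^{-1}\mathcal DU$, which has dimension at most $2N-1$.

By (4), $\ker\Psi\supseteq\mathcal D+V^{-1}\mathcal DV$. A matrix in both summands is diagonal and commutes with $t_1H_1t_1^{-1}$, whose off-diagonal entries are non-zero. It is therefore scalar, and $\dim\ker\Psi\ge2N-1$.

It follows that $\operatorname{im}\Phi=\operatorname{im}\Psi$. In particular, for $a\ne b$ there is an $X$ with $\Phi(X)=\Psi(E_{ab})$, that is,

$$X-\frac{(t_j)_{bb}}{(t_j)_{aa}}E_{ab}\in\mathcal D+Z_j\quad(j\in[m]).$$

By the rigidity in Lemma 5, the ratio $(t_j)_{bb}/(t_j)_{aa}$ does not depend on $j$. □

**Lemma 7.** *Almost every stochastic matrix $A$ has these properties:*

1. *for each $j$, the matrices $I,A,D_j$ generate the full matrix algebra; and*
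2. *if invertible $T_1,\dots,T_m$ commute with $A$, and the $T_jD_jT_j^{-1}$ commute with each other, then the $T_j$ are proportional.*

*Proof.* First let $A=U\Lambda U^{-1}$ be complex, with $U$ as in Lemmas 5 and 6 and $\Lambda$ diagonal with distinct entries. The polynomials in $\Lambda$ include each $E_{aa}$, and $E_{aa}H_jE_{bb}$ is a non-zero multiple of $E_{ab}$ for $a\neq b$. This gives property 1. Property 2 is Lemma 6, because each $U^{-1}T_jU$ is diagonal.

Such matrices are dense. The set of complex matrices failing either property is constructible, by Chevalley's theorem, and has empty interior. So it lies in the zero set of a non-zero polynomial $p$. It is also invariant under $A\mapsto\beta DAD^{-1}$ for $\beta\ne0$ and invertible diagonal $D$.

Take a positive matrix at which $p\ne0$. By Perron–Frobenius it equals $\beta DA_1D^{-1}$ with $A_1$ stochastic. The polynomial $A\mapsto p(\beta DAD^{-1})$ vanishes on all failing stochastic matrices but not at $A_1$. Those matrices therefore form a null set. □

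**Theorem 1.** *Let $N\ge3$. There is a null set of stochastic matrices, depending only on $N$, such that for every $A$ outside it, every $m$ and all observation matrices, the model is 1-identifiable if and only if*

1. *it is separating; and*
2. *at least one observer is rich.*

*Proof.* Exclude the null sets of Lemma 7 for the countably many families $(D_j)$. Also exclude matrices that are singular, have a zero entry, are reversible, or have two equal stationary probabilities. For $N\ge3$ these are null sets too.

Assume both conditions, and let a rival have the same separate laws. Number the non-blind observers first, with observer 1 rich. By Lemmas 3 and 7 each of them is regular, so Lemma 1 supplies a matrix $S_j$ for each.

Since $S_j^{-1}AS_j=\tilde A$, the matrix $T_j=S_1S_j^{-1}$ commutes with $A$. Since $D_j$ is a polynomial in the $B^{(j)}(v)$, the matrix $S_j^{-1}D_jS_j$ is diagonal. Therefore the matrices

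$$T_jD_jT_j^{-1}=S_1(S_j^{-1}D_jS_j)S_1^{-1}$$

commute. By Lemma 7, each $T_j$ is proportional to $T_1=I$, and $T_je=e$ gives $S_j=S_1$. For a blind observer the $B^{(j)}(v)$ are scalar, so Lemma 2 applies and $S_1$ is a permutation. In particular $\tilde A$ is non-singular and $\tilde\pi>0$. Lemma 3(2) then shows that each blind observer has the same constant label in both models.

Conversely, condition 1 is necessary by Section 2. Suppose condition 2 fails. Then for each observer $j$ there is a state $i$ such that every $B^{(j)}(v)$ is a combination of $I$ and $E_{ii}$. Expanding $\pi M_{\{j\}}(w)e$ shows that it depends on the chain only through $\pi_i$ and the numbers $(A^n)_{ii}$.

These are unchanged by time reversal, $A^*=\operatorname{diag}(\pi)^{-1}A^{\mathsf T}\operatorname{diag}(\pi)$. The reversed model is not a permutation of $\lambda$, because only the identity preserves $\pi$, and $A^*\ne A$. □

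## 4. MULTI-OBSERVER COALITIONS

The null set in Theorem 1 contains all sparse chains. To cover these, we fix where the chain jumps and perturb only how long it waits.

**Lemma 8.** *Let $A_0$ be an irreducible stochastic matrix. For almost every $\mu\in(0,1)^N$, every non-blind observer of the chain*

$$A=I+\operatorname{diag}(\mu)(A_0-I)\tag{6}$$

*is regular.*

*Proof.* Put $L=A_0-I$ and let $\nu$ be the stationary distribution of $A_0$. Then $\pi$ is proportional to $\nu\operatorname{diag}(\mu)^{-1}$. We may assume $A$ is non-singular, because $\det A$ is a polynomial in $\mu$ equal to $1$ at $\mu=0$.

Let $f$ be the indicator of one block of the observer. There are finitely many possible $f$. By irreducibility, $Lf\ne0$ and $\nu\operatorname{diag}(f)L\ne0$.

By Lemma 3, the observer's column span is $A$-invariant and contains $e$ and $f$. If it is proper, it is annihilated by a complex row $g\ne0$ with $g\operatorname{diag}(\mu)L=\theta g$. Here $\theta\ne0$, since otherwise $g$ is a multiple of $\pi$ and $ge\ne0$. The row $z=g\operatorname{diag}(\mu)$ then satisfies $\mu_i(zL)_i=\theta z_i$ and $zLf=0$.

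Similarly, the row span is $A$-invariant and contains $\pi$ and $\pi\operatorname{diag}(f)$. If it is proper, it annihilates a column $u\ne0$ with $\operatorname{diag}(\mu)Lu=\theta u$. Again $\theta\ne0$, and $\nu\operatorname{diag}(f)Lu=0$.

So in either case there are $u\ne0$ and $\theta\ne0$ with

$$\mu_i(Ku)_i=\theta u_i\quad(i\in[N]),\qquad hu=0,$$

where $K\in\{L,L^{\mathsf T}\}$ and the row $h\ne0$ do not depend on $\mu$.

Fix the support $\Omega$ of $u$. Then $u$ lies in a fixed proper subspace of $\mathbb C^\Omega$. If $\Omega=[N]$, this follows from $hu=0$. Otherwise it follows from the equations $(Ku)_i=0$ for $i\notin\Omega$, one of which is non-trivial by irreducibility.

For $i\in\Omega$ we have $\mu_i=\theta u_i/(Ku)_i$, which is unchanged by scaling $u$. Hence $(\mu_i)_{i\in\Omega}$ lies in the image of a rational map in at most $|\Omega|-1$ variables, and so in a hypersurface. Such $\mu$ form a null set. □

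**Theorem 2.** *If $\lambda$ is separating and observer 1 is regular, then the laws of the coalitions $\{1,j\}$, $j\in[m]$, determine $\lambda$ up to a permutation. In particular, for every irreducible $A_0$ and almost every $\mu$, all separating models with transition matrix (6) are 2-identifiable.*

*Proof.* Enlarging a coalition enlarges its row and column spans, so each $\{1,j\}$ is regular. The matrix that Lemma 1 supplies for $\{1,j\}$ also satisfies the conclusion of that lemma for $\{1\}$. By uniqueness it does not depend on $j$, and by Lemma 2 it is a permutation. The last statement follows from Lemma 8. □

Conditions 1 and 4 of [1, Theorem 1] give a regular observer and a separating model. In that setting, $m-1$ two-party laws therefore carry as much information as the pooled law.

We now drop both genericity and regularity. The next two lemmas are the standard-monomial argument (cf. [8]) and the null-design bound of Frankl and Pach [9], in the forms we need.

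**Lemma 9.** *A separating model has a family $\mathcal J$ of coalitions such that $\sum_{J\in\mathcal J}F_J=\mathbb R^N$ and $|J\cup J'|\le\rho(N)$ for all $J,J'\in\mathcal J$.*

*Proof.* Order coalitions by $\sum_{j\in J}2^j$. Let $\mathcal J$ consist of those $J$ for which $F_J\not\subseteq\sum_{J'<J}F_{J'}$. Then $|\mathcal J|\le N$, and these spaces sum to $F_{[m]}=\mathbb R^N$.

Suppose $J\notin\mathcal J$ and $j\notin J$. Entrywise products of $F_J$ with $F_{\{j\}}$ span $F_{J\cup\{j\}}$. Also, $J'<J$ implies $J'\cup\{j\}<J\cup\{j\}$. So $J\cup\{j\}\notin\mathcal J$, and $\mathcal J$ is closed under taking subsets.

For $J,J'\in\mathcal J$, counting the subsets of $J$ and of $J'\setminus J$ gives $2^{|J|}+2^{|J'\setminus J|}-1\le N$. □

**Lemma 10.** *Let $\omega\neq0$ be a finitely supported signed measure on a product of sets. If all its marginals on at most $r$ coordinates vanish, then its support has at least $2^{r+1}$ points.*

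*Proof.* The total mass is zero, so there are at least two points. This settles $r=0$. For $r\ge1$, choose a coordinate on which two support points differ. The two corresponding slices of $\omega$ are non-zero, and their marginals on at most $r-1$ coordinates vanish. Apply induction to each. □

**Theorem 3.** *Let $N\ge2$.*

1. *Every separating model with non-singular $A$ and $\pi>0$ is $\kappa(N)$-identifiable.*
2. *Some such model, with binary observations and all parameters positive, is not $(\kappa(N)-1)$-identifiable.*

*Proof of part 1.* Let a rival agree with $\lambda$ on all coalitions of size at most $\kappa=\kappa(N)$. Take $\mathcal J$ from Lemma 9.

We first show that $\tilde A$ is non-singular. Form the matrix with rows $(J,w)$, columns $(J',w')$ and entries

$$\pi M_J(w)\,A\,M_{J'}(w')e,\qquad J,J'\in\mathcal J.$$

Each entry is the probability that $J$ sees $w$ and, after one skipped step, $J'$ sees $w'$. It is determined by $\mathbb P^{J\cup J'}$, so the rival gives the same matrix. By Lemmas 3(1) and 9, and since $\pi>0$, the rows $\pi M_J(w)$ together span $\mathbb R^N$, as do the columns $M_{J'}(w')e$. The matrix thus has rank $N$. It factors through $\tilde A$, which is therefore non-singular.

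By Lemma 3(2), the label processes of the two models now agree on every coalition of size at most $\kappa$. Let $\omega$ be the difference between the laws of the full labels $c_{[m]}(q_1)$ and $\tilde c_{[m]}(\tilde q_1)$. Its support has at most $2N<2^{\kappa+1}$ points, so $\omega=0$ by Lemma 10. The model $\lambda$ has $N$ distinct full labels, each of positive mass. After permuting the rival's states, we therefore have $\tilde\pi=\pi$ and $\tilde B^{(j)}=B^{(j)}$ for all $j$.

Finally, let $f\in F_J$ and $g\in F_{J'}$ with $J,J'\in\mathcal J$. The label process of $J\cup J'$ determines $\mathbb E[f_{q_1}g_{q_2}]$, so

$$f^{\mathsf T}\operatorname{diag}(\pi)(A-\tilde A)g=0.$$

Such $f$ span $\mathbb R^N$, and so do such $g$. Hence $\tilde A=A$.

*Proof of part 2.* We give one example for each term in $\kappa(N)$. In both, the states are distinct binary strings, and observer $j$ reports bit $j$ with error probability $1/3$. If fewer than $N$ strings are listed, pad them with zeros and add unit vectors in new coordinates. Let $\pi$ be uniform and $A_0=(I+e\pi)/2$. This matrix is positive, symmetric and non-singular.

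First let $\ell=\lfloor\log_2N\rfloor$. Give one model the even-weight strings of length $\ell+1$, and another the odd-weight strings. Use $A_0$ in both. A coalition of size at most $\ell$ misses one of these coordinates. Flipping that coordinate on the listed strings, and fixing the added states, matches the two models without changing the coalition's labels. So the coalition has the same law in both. Their sets of full labels differ, so neither is $\ell$-identifiable.

It remains to treat $\rho(N)>\ell+1$. Then $\rho(N)=a+b$ with $a,b\ge1$ and $2^a+2^b-1\le N$. Take as states the two cubes

$$Q_1=\{0,1\}^a\times\{0\}^b,\qquad Q_2=\{0\}^a\times\{0,1\}^b,$$

which share only the origin. Let the column $\chi_s$ equal $(-1)^{\text{weight}}$ on $Q_s$ and zero elsewhere. For small $\eta$, the matrix

$$A_\eta=A_0+\eta\,\chi_1\chi_2^{\mathsf T}$$

is positive, non-singular and doubly stochastic.

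A coalition $J$ of size less than $a+b$ misses a free coordinate of one cube. If that cube is $Q_2$, flipping the coordinate shows that $\chi_2^{\mathsf T}f=0$ for all $f\in F_J$. The space $F_J$ contains $e$ and is preserved by $A_0$ and by $B^{(j)}(v)$ for $j\in J$. By induction on the word, $M_J(w)e$ does not depend on $\eta$. If the cube is $Q_1$, the same argument applies to $\pi M_J(w)$.

So infinitely many models agree on all coalitions of size less than $\rho(N)$. □

## 5. EVALUATION

We illustrate the results on the seven-state SSH attack model of [1]. For small measurement error, its observer has blocks $\{1,5\}$, $\{3\}$ and $\{2,4,6,7\}$. Add three ISPs, each with two blocks, which sense whether the state lies in $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$ respectively.

The four ISPs form a separating family, but no three of them do. To apply [1] or [6], all four must pool their observations. By Theorem 1, for almost every $A$ their four separate laws already determine the model. By Theorem 2, three two-party laws suffice for any irreducible pattern of jumps, however sparse, with generic holding times.

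Without genericity, seven states can require coalitions of four. The second example in Theorem 3, with $a=b=2$, has four observers, and the laws of all its triples together leave $A$ undetermined. The worst-case size grows slowly:

| $N$ | 2–3 | 4–6 | 7–10 | 11–14 | 15–22 | 23–30 | 31–46 |
|---|---|---|---|---|---|---|---|
| $\kappa(N)$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |

## 6. CONCLUSION AND FUTURE WORK

For a separating family of observers, identifiability needs little pooling. A generic chain needs none if one observer is rich. Every non-singular chain with positive stationary distribution is identified by coalitions of logarithmic size, and $\kappa(N)$ is the exact worst-case value.

These results concern exact laws. They give neither an efficient algorithm for reconciling fitted models nor the cost in sample size of not pooling. It also remains open when the separate laws of a non-separating family determine its pooled law.
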